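\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ii}{\mathrm{i}}

\title{Higher-order Lie bracket approximation and averaging with bounded measurable periodic inputs, at algebraic and at almost all frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pokhrel and Eisa identified the Lie bracket approximations of a control-affine system with its averaging terms, up to averaging order four, for Lipschitz inputs with rational frequency ratios. We extend this correspondence to every order and to inputs without a common period. The vector fields are smooth, each input is bounded, measurable and periodic with zero mean, and the frequency vector is algebraic or lies outside a fixed null set. Grouped by powers of the large parameter $\omega$, the averaging terms exist at least up to the first nonzero one and have a closed Lie bracket formula. The trajectories converge as $\omega\to\infty$ if and only if the terms with a positive power of $\omega$ vanish. The Lie bracket system then has error $O(\omega^{-q+\epsilon})$ on bounded time intervals, where $\omega^{1-q}$ is the largest input amplitude, and the exponent $q$ is optimal. Small divisors are controlled by the subspace theorem, with no smoothness of the inputs. Some arithmetic condition is necessary. For two bounded inputs with amplitudes $\omega^{p_1},\omega^{p_2}$ and an irrational frequency ratio of irrationality exponent $\mu$, the convergence criterion holds if $p_1+p_2<1+1/(\mu-1)$ and can fail if $p_1+p_2>1+1/(\mu-1)$.
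\end{abstract}

\section{Introduction}

\subsection{Lie bracket approximation of control-affine systems}

Motion planning, vibrational control and extremum seeking control (ESC) lead to systems of the form
\begin{equation}\label{sys}
\dot x=b_0(x)+\sum_{i=1}^m\omega^{p_i}\,b_i(x)\,u_i(k_i\omega t).
\end{equation}
Here $x\in\R^n$, $b_0$ is the drift, $b_1,\dots,b_m$ are control vector fields, the $u_i$ are periodic inputs, $p_i\in(0,1)$, $k_i>0$, and $\omega$ is large. A Lie bracket system (LBS) is an autonomous approximation of \eqref{sys} built from iterates of the bracket $[b_i,b_j]=\frac{\partial b_j}{\partial x}b_i-\frac{\partial b_i}{\partial x}b_j$.

Such limits were studied by Kurzweil and Jarn\'ik \cite{KJ}, Sussmann and Liu \cite{SL}, and Liu \cite{Liu}. Their theorems allow brackets of any length. They assume that suitable iterated integrals of the inputs converge, which can be checked directly for finite sums of sinusoids. For rational $k_i$, first- and second-order LBSs were derived and applied to ESC in \cite{Durr,Labar}. Pokhrel and Eisa \cite[Theorem~4]{PE} showed that averaging of order $r$ produces the LBS of order $r-1$, for $r\le4$, Lipschitz inputs and rational $k_i$. Since then, long brackets have been used to obtain exponential rates in ESC with commensurate sinusoids \cite{GE1,GE2}, and second-order periodic averaging has been extended to nonsmooth vector fields \cite{AES}.

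\subsection{Averaging with incommensurate frequencies}

If some ratio $k_i/k_j$ is irrational, there is no common period to average over. Integer combinations of the $k_i$ come arbitrarily close to zero, and they appear as divisors whenever a product of inputs is integrated. This does no harm for brackets of length two, where discontinuous inputs are known to be admissible \cite{SS}. It matters for longer brackets.

Higher-order averaging of quasi-periodic systems is developed in \cite{Perko,CMS,XLJ}. There the divisors are offset by the decay of Fourier coefficients. Each averaging step uses up some of that decay, so the method needs trigonometric polynomials, analytic data, or a number of derivatives that grows with the order. In ESC, Lauand and Meyn \cite{LM} bound the divisors by Baker's theorem, also for analytic data. These arguments do not apply to square waves, nor, at arbitrary order, to the Lipschitz inputs of \cite{PE}.

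\subsection{Motivation and contribution}

Rational frequency vectors form a null set, and independent oscillators have no reason to be commensurate. We therefore ask whether the correspondence of \cite{PE} holds for typical frequencies, and how much regularity it requires.

Theorem~\ref{main} shows that bounded measurable inputs suffice at every order, for all algebraic and almost all frequency vectors. It gives a closed formula for the LBS, a necessary and sufficient condition for convergence, and an error bound with the optimal exponent. To our knowledge, no earlier result gives all orders at incommensurate frequencies under a fixed finite regularity of the inputs. Theorem~\ref{two} finds the arithmetic threshold for two inputs. It shows in particular that the rationality assumption of \cite{PE} cannot simply be deleted.

Section~\ref{sec:avg} contains the estimates, of which Proposition~\ref{key} is the main new one. Section~\ref{sec:lbs} states the theorems and applies them to ESC.

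\section{Preliminaries}

\textbf{Assumptions.} Write $k=(k_1,\dots,k_m)$, and let $\Q(k)$ be the field generated by the $k_i$.

\begin{definition}
The vector $k$ is of \emph{Schmidt type} if the following holds for every $d\ge1$, all linearly independent linear forms $\ell_1,\dots,\ell_d$ on $\R^d$ with coefficients in $\Q(k)$, and every $\epsilon>0$. All but finitely many nonzero solutions $y\in\Z^d$ of
\begin{equation}\label{schmidt}
|\ell_1(y)\cdots\ell_d(y)|\le|y|^{-\epsilon}
\end{equation}
lie in a finite union of proper rational subspaces.
\end{definition}

\begin{itemize}
\item[A1.] The fields $b_0,\dots,b_m$ are $C^\infty$ on an open set $\D\subset\R^n$.
\item[A2.] Each $u_i$ is bounded, measurable and $2\pi$-periodic, with zero mean.
\item[A3.] The vector $k$ is of Schmidt type.
\end{itemize}
Lemma~\ref{generic} verifies A3 for algebraic and for almost all $k$. Positive constants $C,c$ may change from line to line. They may depend on the data in \eqref{sys} and on fixed exponents, but not on $\omega$, on time variables, or on the scales $T,N,H$ used below.

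\medskip\noindent
\textbf{Words, weights and averaging terms.} Put $q_i=1-p_i$ and $q=\min_iq_i$. In the fast time $\tau=\omega t$, the field $b_i$ carries the factor $\omega^{-q_i}$ and the drift carries $\omega^{-1}$. We regard vector fields as differential operators. For a word $w=(i_1,\dots,i_d)$ in the letters $1,\dots,m$, of length $|w|=d$, set
\[
q_w=q_{i_1}+\dots+q_{i_d},\qquad b_w=b_{i_1}\cdots b_{i_d},\qquad [b]_w=[\dots[b_{i_1},b_{i_2}],\dots,b_{i_d}],
\]
\[
I_w(s,\tau)=\int_{s<\tau_1<\dots<\tau_d<\tau}\ \prod_{a=1}^du_{i_a}(k_{i_a}\tau_a)\,d\tau_1\cdots d\tau_d .
\]
We call $q_w$ the \emph{weight} of $w$. The set $\Sigma$ of weights of nonempty words has finitely many elements below any bound. Weights always range over $\Sigma$.

On the complex span of the operators $b_w$ with $q_w=\sigma$, let $\|A\|$ be the least value of $\sum|c_w|$ over all representations $A=\sum c_wb_w$. These spaces are finite-dimensional, and $\|AA'\|\le\|A\|\|A'\|$. The Chen--Fliess series is the formal series, graded by weight,
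\[
S=\mathrm{Id}+\sum_{\sigma}S_\sigma,\qquad S_\sigma(s,\tau)=\sum_{q_w=\sigma}I_w(s,\tau)\,b_w .
\]
It solves $\partial_\tau S=Sf$ with $f=\sum_iu_i(k_i\tau)b_i$. It therefore satisfies Chen's identity \cite{Chen}: for $s\le s'\le\tau$,
\begin{equation}\label{chen}
S_\sigma(s,\tau)=S_\sigma(s,s')+S_\sigma(s',\tau)+\sum_{\sigma'+\sigma''=\sigma}S_{\sigma'}(s,s')S_{\sigma''}(s',\tau).
\end{equation}
Let $\Omega_\sigma$ be the part of weight $\sigma$ of $\log S$. If the inputs have a common period $T'$ in fast time, the formal averaged field of the control part of \eqref{sys} is
\begin{equation}\label{periodic}
\sum_\sigma\omega^{1-\sigma}\,\Omega_\sigma(0,T')/T' .
\end{equation}
Averaging of order $r$ keeps the words of length at most $r$. Theorem~4 of \cite{PE} writes out these terms as brackets for $r\le4$.

\medskip\noindent
\textbf{Results from number theory.} We use three published results.
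\begin{itemize}
\item[N1.] (Schmidt \cite{Schmidt}.) The conclusion about \eqref{schmidt} holds for linearly independent forms with real algebraic coefficients.
\item[N2.] (Breuillard and de Saxc\'e \cite[Theorem~1]{BS}.) Let $O\subset\R^e$ be open and connected, and let $A:O\to GL_d(\R)$ be analytic. Suppose the Zariski closure of $A(O)$ is defined over $\overline{\Q}$. Then for almost every $\xi\in O$, the conclusion about \eqref{schmidt} holds for the rows of $A(\xi)$ and every $\epsilon>0$.
\item[N3.] (Minkowski, Mahler; see \cite[Chapter~VIII]{Cassels}.) Let $\Pi\subset\R^d$ be a symmetric convex body with polar body $\Pi^\circ$, and let $\kappa_1\le\dots\le\kappa_d$ denote successive minima with respect to $\Z^d$. Then $\kappa_1(\Pi)\cdots\kappa_d(\Pi)\vol\Pi\le2^d$ and $\kappa_d(\Pi)\kappa_1(\Pi^\circ)\le d!$.
\end{itemize}

\section{Higher-order averaging via the subspace theorem}\label{sec:avg}

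We first show that A3 is typical.

\begin{lemma}\label{generic}
A3 holds if all $k_i$ are algebraic. For each rational subspace $E\subset\R^m$, it also holds for almost every $k\in E\cap(0,\infty)^m$.
\end{lemma}

\begin{proof}
The first statement is N1. For the second, let $\xi\in\R^e$ be the coordinates of $k$ in a rational basis of $E$. For almost every $\xi$ they are algebraically independent. Each matrix in $GL_d(\Q(k))$ is then $A(\xi)$ for one of the countably many $A\in GL_d(\Q(X_1,\dots,X_e))$. Let $O$ be a component of the open set where $A$ is defined and invertible. The Zariski closure of $A(O)$ is that of the image of a rational map over $\Q$, so it is defined over $\Q$. Apply N2 and take a countable union of null sets.
\end{proof}

\begin{remark}
The exceptional set does not depend on the fields, the inputs or the $p_i$. A proper subspace $E$ lets a designer prescribe exact resonances, such as $k_2=3k_1$, and leave the other ratios generic.
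\end{remark}

The next lemma is a version of the parametric subspace theorem; compare \cite[Theorem~3]{BS}. We derive the form we need from A3.

\begin{lemma}\label{lattice}
Let A3 hold. Fix $\epsilon>0$ and finitely many linear forms $\ell_j$ on $\R^d$ with coefficients in $\Q(k)$. There are a constant $C$ and a finite family of rational subspaces with the following property. Let $N\ge2$ and
\[
B=\{y:|\ell_j(y)|\le\delta_j\text{ for all }j\},\qquad 1/N\le\delta_j\le\infty,
\]
where the forms with width $\delta_j\le N$ span the dual space. Then some $V$ in the family contains $B\cap\Z^d$ and is spanned by integer points of $CN^\epsilon B$.
\end{lemma}

\begin{proof}
Order the forms by increasing width, and keep each form that is independent of its predecessors. A discarded form is a combination of kept forms of no larger width, with coefficients from a finite set. So the $d$ kept forms define a parallelepiped $\Pi$ with widths at most $N$ and $B\subset\Pi\subset CB$. The hypotheses persist when we restrict to a fixed rational subspace and use a basis of its integer lattice. Both steps below are inductions on $d$.

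\emph{Step 1. If $B$ contains a nonzero integer point, then some nonzero rational subspace $W$, from a fixed finite family, is spanned by integer points of $CN^\epsilon B$. This step allows all positive widths.}

The case $d=1$ is trivial. Let $d\ge2$, and let $y$ attain $\kappa_1=\kappa_1(\Pi)\le1$, so that $|y|\le CN$. If $y$ satisfies \eqref{schmidt} for the forms of $\Pi$, it lies in one of finitely many proper rational subspaces, and we use the induction hypothesis there. Otherwise $\kappa_1^d\vol\Pi\ge cN^{-\epsilon}$. By N3, $\kappa_1^{d-1}\kappa_d\vol\Pi\le2^d$. Hence $\kappa_d\le CN^\epsilon$, and $W=\R^d$ works.

\emph{Step 2. Proof of the lemma.} The case $d=0$ is trivial. Define forms $\ell_j^*$ by $y\cdot y'=\sum_j\ell_j(y)\ell_j^*(y')$, summing over the kept forms. They have coefficients in $\Q(k)$. The parallelepiped $\Pi^*=\{|\ell_j^*|\le1/\delta_j\}$ contains $\Pi^\circ$ and has widths at most $N$. Let $C_1\ge1$ be the constant of Step~1 for these forms.

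If $(2dC_1N^\epsilon)^{-1}\Pi^*$ has no nonzero integer point, then N3 gives $\kappa_d(\Pi)\le CN^\epsilon$, and $V=\R^d$ works. Otherwise Step~1 gives a nonzero $W$, from a finite family, spanned by integer points of $(2d)^{-1}\Pi^*$. Their scalar products with points of $\Pi\cap\Z^d$ are integers of modulus at most $1/2$. Thus $B\cap\Z^d\subset W^\perp$, and we use the induction hypothesis in $W^\perp$.
\end{proof}

We now describe the sets of harmonics that occur in iterated integrals. Fix $N\ge2$. For a word $w=(i_1,\dots,i_d)$ and a nonempty $A\subset\{1,\dots,d\}$, put $\lambda_A(y)=\sum_{a\in A}k_{i_a}y_a$. Write $\lambda_w$ for the sum over all $a$. For $1/N\le H\le N$, an \emph{$H$-box} is a set
\[
B=\{y\in\R^d:|\lambda_A(y)|\le\delta_A\text{ for all }A\},\qquad 1/H\le\delta_A\le\infty,\quad\delta_{\{a\}}\le N,
\]
together with its word. Let $\#B$ be its number of integer points, and define a probability distribution on frequencies by
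\[
\nu_B(\lambda)=\#\{y\in B\cap\Z^d:\lambda_w(y)=\lambda\}/\#B .
\]
We allow the empty word, for which $\nu_B$ is the unit mass at $0$. A product of $H$-boxes is an $H$-box, and $\nu_{B\times B'}=\nu_B*\nu_{B'}$. An $H$-box is also an $H'$-box when $H\le H'\le N$.

The next lemma says that $\nu_B$ cannot concentrate on small nonzero frequencies.

\begin{lemma}\label{cut}
Let A3 hold, let $\epsilon>0$ and $1/N\le H_0\le H_1\le N$, and let $B$ be an $H_0$-box. Then the $H_1$-box $B'=B\cap\{|\lambda_w|\le1/H_1\}$ satisfies
\[
\frac{H_1}{H_0}\,\nu_B(\lambda)\le CN^\epsilon\,\nu_{B'}(\lambda)\qquad\text{for }0<|\lambda|\le1/H_1,
\]
where $C$ depends only on $k$, $d$ and $\epsilon$.
\end{lemma}

\begin{proof}
We may assume that $\lambda_w$ is nonzero at some integer point of $B'$, since otherwise the left side vanishes. It suffices to show $(H_1/H_0)\#B'\le CN^\epsilon\#B$.

Take $V$ from Lemma~\ref{lattice} for $B'$, with $\epsilon/d$ in place of $\epsilon$. Normalize volume on $V$ so that $V\cap\Z^d$ has covolume one. This lattice has a fundamental domain inside $CN^{\epsilon/d}(B'\cap V)$. Its translates by the integer points of $B'$ are disjoint, so
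\[
\#B'\le CN^\epsilon\vol(B'\cap V).
\]
Since $\lambda_w$ does not vanish on $V$, there is $v\in V$ with $\lambda_w(v)=1$. There are finitely many possible $V$, so we can take $|v|\le C$. The translates of $B'\cap V$ by $3jv/H_1$, for integers $0\le j\le H_1/H_0$, are disjoint. They lie in $C(B\cap V)$, because every width of $B$ is at least $1/H_0$. Hence
\[
(H_1/H_0)\vol(B'\cap V)\le C\vol(B\cap V).
\]
Finally, by averaging over translations, some translate of $\frac12(B\cap V)$ contains at least $2^{-d}\vol(B\cap V)$ lattice points. Their differences lie in $B$, so $\vol(B\cap V)\le2^d\#B$.
\end{proof}

Our aim is to find $L_\sigma$ such that
\begin{equation}\label{E}
\|S_\sigma(s,s+h)-hL_\sigma\|\le C(1+h)^{\gamma\sigma}\qquad(s\in\R,\ h\ge0).
\end{equation}
The Hyers--Rassias argument \cite{Rassias} reduces this to a bound on the dependence on $s$.

\begin{lemma}\label{hyers}
Let A1--A2 hold and $0<\gamma\sigma<1$. Suppose that \eqref{E} holds with $L_{\sigma'}=0$ at every weight $\sigma'\le\sigma-q$. Suppose also that $\|S_\sigma(s,s+h)-S_\sigma(0,h)\|\le C(1+h)^{\gamma\sigma}$ for all $s$ and $h\ge0$. Then \eqref{E} holds at $\sigma$ for some $L_\sigma$.
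\end{lemma}

\begin{proof}
Put $g(h)=S_\sigma(0,h)$. By \eqref{chen}, $\|g(h+h')-g(h)-g(h')\|\le C(1+h+h')^{\gamma\sigma}$. Consecutive terms of the sequence $2^{-j}g(2^jh)$ therefore differ by at most $C2^{-j(1-\gamma\sigma)}(1+h)^{\gamma\sigma}$. The limit is additive and locally bounded in $h$, so it has the form $hL_\sigma$. Summing the differences gives \eqref{E}.
\end{proof}

\begin{proposition}\label{key}
Let A1--A3 hold and $\sigma\in\Sigma$. Suppose that at every weight $\sigma'\le\sigma-q$, estimate \eqref{E} holds with $L_{\sigma'}=0$ for every $\gamma>0$. Then there is $L_\sigma$ such that \eqref{E} holds at $\sigma$ for every $\gamma>0$.
\end{proposition}

\begin{proof}
\emph{Step 1. Truncation.} Let $d_0=\lceil\sigma/q\rceil$, let $T\ge2$ be a power of two, and put $N=T^{2d_0}$. Replace $u_i$ by its Fej\'er mean of degree $\lfloor N/k_i\rfloor$, and call the resulting series $S^N$. The new inputs obey the same bound as the old ones. Their primitives differ from the old primitives by $O(N^{-1/2})$, since the latter are Lipschitz.

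In $I_w$, replace one input at a time, and integrate first in the variable of that input. This gives
\begin{equation}\label{trunc}
\|S^N_\rho(s,s+h)-S_\rho(s,s+h)\|\le CT^{d_0-1}N^{-1/2}\le C\qquad(\rho\le\sigma,\ h\le T).
\end{equation}

\emph{Step 2. A recursion over scales.} There is a finite expansion $S^N_\rho(s,s+h)=\sum_\lambda G_\rho(\lambda,h)e^{\ii\lambda s}$. Below, $H,H_0,H_1$ are integer powers of two in $[1/N,T]$. Put
\[
a_\rho^H(\lambda)=\sup_{0\le h\le H}\|G_\rho(\lambda,h)\|,\qquad Q_\rho^H=\sum_{\rho'+\rho''=\rho}a_{\rho'}^H*a_{\rho''}^H .
\]
By \eqref{chen} for $S^N$, we have for $h,h'\le H$
\begin{equation}\label{fourier}
\|G_\rho(\lambda,h+h')-G_\rho(\lambda,h)-e^{\ii\lambda h}G_\rho(\lambda,h')\|\le Q_\rho^H(\lambda).
\end{equation}
Taking $h=h'$ gives $a_\rho^{2H}\le2a_\rho^H+Q_\rho^H$. Exchanging $h$ and $h'$ in \eqref{fourier} and subtracting gives
\[
|1-e^{\ii\lambda h'}|\,\|G_\rho(\lambda,h)\|\le2\|G_\rho(\lambda,h')\|+2Q_\rho^H(\lambda).
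\]
For $\lambda\ne0$, let $H_1\le H$ be the least scale with $|\lambda|H_1\ge1/2$, or $H_1=H$ if there is none. In the first case take $h'=1/(2|\lambda|)$ and use $|1-e^{\ii/2}|>2/5$. In both cases we obtain $a_\rho^H(\lambda)\le5a_\rho^{H_1}(\lambda)+5Q_\rho^H(\lambda)$.

Either $H_1=1/N$ or $|\lambda|\le1/H_1$. Iterating the doubling inequality from $1/N$ up to $H_1$, we find for $\lambda\ne0$
\begin{equation}\label{rec}
a_\rho^H\le5Q_\rho^H+5a_\rho^{1/N}+5\sum_{H_1\le H}\mathbf 1_{\{0<|\lambda|\le1/H_1\}}\Big(NH_1\,a_\rho^{1/N}+\sum_{H_0<H_1}\frac{H_1}{H_0}Q_\rho^{H_0}\Big).
\end{equation}

\emph{Step 3. Domination by boxes.} Call a function attached to the weight $\rho$ \emph{$H$-dominated} if, for every $\epsilon>0$, it is bounded by a finite sum $\sum c_B\nu_B$ over $H$-boxes of dimension at most $\rho/q$, where $c_B\ge0$ and $\sum c_B\le C_\epsilon N^\epsilon$. The constant must be independent of $T$ and $H$. We prove by induction on $\rho\le\sigma$ that $a_\rho^H\mathbf 1_{\{\lambda\ne0\}}$ is $H$-dominated.

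Each weight $\rho'$ occurring in $Q_\rho^H$ is smaller than $\rho$ and at most $\sigma-q$. Since $G_{\rho'}(0,h)$ is the mean of $S^N_{\rho'}(s,s+h)$ over $s$, the hypothesis and \eqref{trunc} give $a_{\rho'}^H(0)\le C_\epsilon N^\epsilon$. The empty word accounts for this mass at zero, so all of $a^H_{\rho'}$ is $H$-dominated. Taking products of boxes shows that $Q_\rho^H$ is $H$-dominated.

Next, expand the inputs of $I_w$ in harmonics, where $|w|=d$. The harmonics range over the $(1/N)$-box $\{|k_{i_a}y_a|\le N\text{ for all }a\}$, which has at most $CN^d$ integer points. For $h\le1/N$, each point contributes at most $CN^{-d}$. Thus $a_\rho^{1/N}$ is $(1/N)$-dominated.

By Lemma~\ref{cut}, every term of the sum in \eqref{rec} is now $H_1$-dominated, and hence $H$-dominated. There are $O(\log^2N)$ terms, which completes the induction.

\emph{Step 4. Conclusion.} Each $\nu_B$ has mass one, so $\sum_{\lambda\ne0}a_\sigma^T(\lambda)\le C_\epsilon N^\epsilon$. With \eqref{trunc} this gives
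\[
\|S_\sigma(s,s+h)-S_\sigma(0,h)\|\le C_\epsilon T^{2d_0\epsilon}\qquad(h\le T).
\]
Since $T$ and $\epsilon$ are arbitrary, Lemma~\ref{hyers} applies for every small $\gamma>0$.
\end{proof}

It remains to pass from the formal series to trajectories. We use a bisection argument of the kind familiar from rough path theory \cite{Davie}.

\begin{proposition}\label{traj}
Let A1--A2 hold, and let $0<\rho\le1$, $\rho<\theta\le\rho+q$ and $0<\gamma<1/\theta$. Suppose that \eqref{E} holds at every $\sigma<\theta$, where the $L_\sigma$ are vector fields that vanish for $\sigma<\rho$. Put $F=b_0+\sum_{\sigma<\theta}\omega^{1-\sigma}L_\sigma$. Fix $t_f>0$ and a compact $\D_0\subset\D$. The following holds for all large $\omega$, uniformly in $t_0$. If a solution of $\dot z=F(z)$ stays in $\D_0$ on $[t_0,t_0+t_f\omega^{\rho-1}]$, then the solution of \eqref{sys} with $x(t_0)=z(t_0)$ exists on that interval, and
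\[
|x(t)-z(t)|\le C\big(\omega^{\rho-\theta}+\eta\log\omega\big),\qquad\eta=\omega^{-(1-\gamma\rho)q}.
\]
\end{proposition}

\begin{proof}
Work in fast time, on an interval of length at most $t_f\omega^\rho$ during which $x$ stays in a fixed compact neighborhood $\D_1\subset\D$ of $\D_0$. For a smooth function $\phi$ put
\[
P(s,\tau)=\sum_{\sigma<\theta}\omega^{-\sigma}\big(S_\sigma(s,\tau)-(\tau-s)L_\sigma\big),
\]
\[
R(s,\tau)\phi=\phi(x(\tau))-\phi(x(s))-(P(s,\tau)\phi)(x(s))-\frac1\omega\int_s^\tau(F\phi)(x(\xi))\,d\xi .
\]
By \eqref{E}, $P$ is a combination of operators $b_w$ with $|w|\le d_0:=\lceil\theta/q\rceil$ and coefficients $O(\eta)$. Also, $F/\omega$ and its derivatives are $O(\omega^{-\rho})$ on $\D_1$.

\emph{Short intervals.} Let $\tau-s\le1$. Expand $\phi(x(\tau))$ by $d_0$ iterations of the integral equation. Terms containing the drift and another letter are $O(\omega^{-1-q})$, and $\theta\le1+q$. Therefore
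\[
R(s,\tau)\phi=\frac1\omega\int_s^\tau\big((F\phi)(x(s))-(F\phi)(x(\xi))\big)d\xi+O(\omega^{-\theta})=O(\omega^{-\theta}),
\]
because $x(\xi)-x(s)=O(\omega^{-q})$ and $\theta\le\rho+q$.

\emph{Long intervals.} For $s\le s'\le\tau$ and $\psi=P(s',\tau)\phi$, the definition of $R$ gives
\begin{equation}\label{split}
R(s,\tau)\phi-R(s,s')\phi-R(s',\tau)\phi=(\Delta\phi)(x(s))+\frac1\omega\int_s^{s'}(F\psi)(x(\xi))\,d\xi+R(s,s')\psi,
\end{equation}
where $\Delta=P(s,s')+P(s',\tau)+P(s,s')P(s',\tau)-P(s,\tau)$. In a product of weight below $\theta$, both factors have weight below $\rho$ and so contain no $L_\sigma$. By \eqref{chen}, all terms of $\Delta$ of weight below $\theta$ cancel. As $(1+\tau-s)^\gamma\le\omega$ for large $\omega$, we get $\Delta\phi=O(\omega^{-\theta}(1+\tau-s)^{\gamma\theta})$.

Let $r_j$ be the supremum of $|R(s,\tau)\phi|/(1+\tau-s)$ over subintervals and over the functions $\phi=b_wx_i$ with $0\le|w|\le j$, where $x_i$ is a coordinate. Directly from the definition, $r_j\le C_j$. Bisect an interval until the pieces have length at most one, and apply \eqref{split} at each division. The $\Delta$ terms sum geometrically because $\gamma\theta<1$, and there are $O(\log\omega)$ levels. Hence
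\[
r_j\le C_j\big(\omega^{-\theta}+\eta\log\omega\,(\omega^{-\rho}+r_{j+d_0})\big).
\]
Since $\eta$ is a negative power of $\omega$, a fixed number of iterations yields $r_0\le C(\omega^{-\theta}+\omega^{-\rho}\eta\log\omega)$. In the original time this implies
\[
x(t)=x(t_0)+\int_{t_0}^tF(x(t'))\,dt'+O(\omega^{\rho-\theta}+\eta\log\omega).
\]
The Lipschitz constant of $F$ on $\D_1$ is $O(\omega^{1-\rho})$, so Gr\"onwall's inequality gives the stated bound. For large $\omega$, that bound prevents $x$ from reaching the boundary of $\D_1$.
\end{proof}

\section{Higher-order Lie bracket approximation and application to extremum seeking}\label{sec:lbs}

\begin{theorem}\label{main}
Let A1--A3 hold, with arbitrary $p_i\in(0,1)$. There is $\sigma^*\in\Sigma\cup\{\infty\}$ such that the following statements hold for every $\epsilon>0$.

\emph{(i)} For every weight $\sigma<\sigma^*+q$, the limits
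\begin{equation}\label{L}
L_\sigma=\lim_{T\to\infty}\frac{\Omega_\sigma(s,s+T)}T=\lim_{T\to\infty}\frac1{\sigma T}\sum_{\substack{w=(i_1,\dots,i_d)\\ q_w=\sigma}}q_{i_1}\,I_w(s,s+T)\,[b]_w
\end{equation}
exist, agree and do not depend on $s$. The error is $O(T^{-1+\epsilon})$, uniformly in $s$. We have $L_\sigma=0$ for $\sigma<\sigma^*$, and $L_{\sigma^*}\ne0$ if $\sigma^*$ is finite.

\emph{(ii)} Suppose $\sigma^*\ge1$, and consider the LBS
\begin{equation}\label{LBS}
\dot z=b_0(z)+\sum_{1\le\sigma<1+q}\omega^{1-\sigma}L_\sigma(z).
\end{equation}
For every compact $\D_0\subset\D$ and $t_f>0$ there are $C,\omega_0$ with the following property. If $\omega\ge\omega_0$, $t_0\in\R$, and $z$ stays in $\D_0$ on $[t_0,t_0+t_f]$, then the solution of \eqref{sys} with $x(t_0)=z(t_0)$ exists on that interval and satisfies
\[
|x(t)-z(t)|\le C\omega^{-q+\epsilon}.
\]

\emph{(iii)} Suppose $\sigma^*<1$, and let $x(0)=x_0\in\D$. For all small $t'\ge0$,
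\[
x(t'\omega^{\sigma^*-1})\to\exp(t'L_{\sigma^*})(x_0)\qquad(\omega\to\infty).
\]
If $L_{\sigma^*}(x_0)\ne0$, these solutions do not converge uniformly on any interval $[0,t_f]$, even along a subsequence.
\end{theorem}

\noindent\emph{The proof is in Appendix~\ref{appA}.}

\medskip
Put $L_1=0$ if $1\notin\Sigma$. As $\omega\to\infty$, the field in \eqref{LBS} converges in $C^1$ on compact sets to that of
\begin{equation}\label{limit}
\dot z=b_0(z)+L_1(z).
\end{equation}
So the solutions of \eqref{sys} converge from every initial state, uniformly on some initial time interval, if and only if $\sigma^*\ge1$. The limit then solves \eqref{limit}.

\begin{corollary}\label{order}
Let A1--A3 hold, let $r\ge2$ be an integer, and let all $p_i=1-1/r$. If the averaging terms $L_{j/r}$ of orders $j<r$ vanish, then the term of order $r$ exists and equals
\[
L_1=\lim_{T\to\infty}\frac1{rT}\sum_{|w|=r}I_w(0,T)\,[b]_w .
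\]
Thus \eqref{limit} is an LBS of order $r-1$. Its error in the sense of Theorem~\ref{main}(ii) is $O(\omega^{-1/r+\epsilon})$.
\end{corollary}

\begin{proof}
Here $q_w=|w|/r$, and $1$ is the only weight in $[1,1+q)$.
\end{proof}

\begin{remark}
\leavevmode
\begin{itemize}
\item For rational $k_i$ we have $\Omega_\sigma(0,jT')=j\,\Omega_\sigma(0,T')$ for $j=1,2,\dots$. The $L_\sigma$ are then the coefficients of \eqref{periodic}, whose terms of length at most four are the subject of \cite[Theorem~4]{PE}. The periodic series itself is classical at all orders \cite{Chen,CMS}. The advance here is the removal of the common period together with all smoothness of the inputs.
\item The condition $\sigma^*\ge1$ concerns only the sums \eqref{L}. Individual brackets and their coefficients need not vanish.
\item The exponent $q$ cannot be increased. For $\dot x=\omega^{1-q}\cos\omega t$, the LBS is $\dot z=0$ and the error has size $\omega^{-q}$.
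\end{itemize}
\end{remark}

The argument of Moreau and Aeyels \cite{MA} now gives practical stability in the following form.

\begin{corollary}\label{stab}
Let A1--A3 hold and $\sigma^*\ge1$. Let $z^*$ be an asymptotically stable equilibrium of \eqref{limit}, let $K$ be a compact subset of its region of attraction, and let $\delta>0$. For all large $\omega$, solutions of \eqref{sys} and \eqref{limit} with $x(t_0)=z(t_0)\in K$ satisfy $|x(t)-z(t)|\le\delta$ for all $t\ge t_0$.
\end{corollary}

\begin{proof}
Choose a closed ball $K'$ about $z^*$ in the region of attraction, of radius $\delta'\le\delta/4$, from which solutions of \eqref{limit} stay within $\delta/4$ of $z^*$. Choose $t_f$ so that solutions from $K\cup K'$ are within $\delta'/2$ of $z^*$ at time $t_f$. For large $\omega$, the approximation error from $K\cup K'$ over any interval of length $t_f$ is below $\delta'/2$. Hence $x(t_0+jt_f)\in K'$ for all $j\ge1$. After time $t_0+t_f$, both $x$ and $z$ stay within $\delta/2$ of $z^*$.
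\end{proof}

The next corollary covers sine, square, triangle and sawtooth waves with arbitrary phases.

\begin{corollary}\label{odd}
Let A1--A3 hold. Suppose that the $k_i$ are linearly independent over $\Q$ and that each $u_i$ is odd about some point. Then $\sigma^*=\infty$. Hence \eqref{LBS} is $\dot z=b_0(z)$ for all $p_i\in(0,1)$.
\end{corollary}

\begin{proof}
The integrals $I_w$ depend continuously on the phases of the inputs. By Kronecker's theorem, \eqref{E} therefore persists with the same $L_\sigma$ after any shifts of phase. Shift so that $f$ is odd. Then $S(-T,\tau)$ and $S(-T,-\tau)$ solve the same equation in $\tau$ and agree at $\tau=0$. So $S(-T,T)=\mathrm{Id}$ for all $T$, which forces $L_\sigma=0$.
\end{proof}

\subsection{The arithmetic threshold for two inputs}

The irrationality exponent $\mu\in[2,\infty]$ of an irrational $\alpha$ is the supremum of the $a$ for which $|\alpha-j'/j|<j^{-a}$ has infinitely many rational solutions $j'/j$. We set $1/\infty=0$.

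\begin{theorem}\label{two}
Let $m=2$, and let $\alpha=k_2/k_1$ be irrational with exponent $\mu$. A3 is not assumed.

\emph{(a)} Let A1--A2 hold and $p_1+p_2<1+1/(\mu-1)$. Then the limits \eqref{L} exist for the weights $\sigma\le1$, up to and including the first nonzero one. If those with $\sigma<1$ vanish, Theorem~\ref{main}(ii) holds for the system \eqref{limit}, with error $O(\omega^{-c})$ for some $c>0$. Otherwise Theorem~\ref{main}(iii) holds.

\emph{(b)} Let $l\ge0$ be an integer and $p_1+p_2>1+(2l+1)/(\mu-1)$. On $\R^2$ take $b_0=0$, $b_1=(1,0)$ and $b_2=(0,x_1)$. There are $C^l$ inputs satisfying A2 for which all the limits \eqref{L} exist and vanish, while the solution with $x(0)=0$ has $\limsup_{\omega\to\infty}x_2(1)=\infty$.
\end{theorem}

\noindent\emph{The proof is in Appendix~\ref{appB}.}

\begin{remark}
With $l=0$ the two thresholds coincide. So, for an irrational ratio, the conclusion of (a) holds for all $p_1,p_2$ and all data satisfying A1--A2 if and only if $\mu=2$. For a Liouville ratio ($\mu=\infty$) it fails with Lipschitz inputs as soon as $p_1+p_2>1$.
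\end{remark}

\subsection{Application to extremum seeking and examples}

\textbf{Example 1.} We construct a multivariable ESC of any order with two-valued inputs. Let $J\in C^\infty(\R^n)$ be the cost, $d\ge1$ an integer, and $q=1/(2d+1)$. Let $k_j$ be the square root of the $j$th prime. Let $U$ be the $2\pi$-periodic triangle wave with range $[-1,1]$, and put $v=\operatorname{sgn}\sin((d+1)\arccos U)$. Consider
\[
\dot x_j=\omega^{1-q}k_jU'(k_j\omega t)-\omega^{dq}J(x)\,v(k_j\omega t),\qquad j=1,\dots,n.
\]
The choice of $v$ comes from the classical orthogonality relation of Korkin and Zolotarev. The mean of $vU^l$ is
\[
\frac12\int_0^\pi\cos^l\varphi\,\sin\varphi\,\operatorname{sgn}\sin((d+1)\varphi)\,d\varphi .
\]
Since $\cos^l\varphi\sin\varphi$ is a sine polynomial of degree $l+1$ with leading coefficient $2^{-l}$, this mean is $0$ for $l<d$ and $2^{-d}$ for $l=d$.

Put $E(\tau)=\exp\sum_iU(k_i\tau)\partial_i$ and $S(0,\tau)=E(0)^{-1}Z(\tau)E(\tau)$. Then $Z(0)=\mathrm{Id}$ and, summing over multi-indices $\beta$,
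\[
\partial_\tau Z=-Z\sum_{j,\beta}\frac1{\beta!}\,v(k_j\tau)\prod_iU(k_i\tau)^{\beta_i}\,(\partial^\beta J)\,\partial_j .
\]
The term indexed by $(j,\beta)$ has weight $(d+1+|\beta|)q$, so a product of two terms has weight above $1$. The $k_i$ are linearly independent over $\Q$, so by Weyl's equidistribution theorem the mean of each coefficient factors over $i$. It vanishes unless $\beta_j\ge d$. As $E^{\pm1}$ has bounded components, $S_\sigma(0,T)/T$ and $Z_\sigma(T)/T$ have the same limit for $\sigma\le1$. Hence $\sigma^*\ge1$, and the LBS is
\[
\dot z_j=-\frac1{2^dd!}\,\frac{\partial^dJ}{\partial z_j^d}(z),
\]
with error $O(\omega^{-q+\epsilon})$. The same frequencies serve for every $d$.

For odd $d$ and $J=\sum_j(x_j-x_j^*)^{d+1}$, this is $\dot z=-(d+1)2^{-d}(z-x^*)$, and Corollary~\ref{stab} applies. The use of a higher derivative to obtain an exponential rate at a flat minimum is due to Grushkovskaya and Eisa \cite{GE1}.

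\medskip\noindent
\textbf{Example 2.} Rationally independent inputs can interact, so the symmetry assumption in Corollary~\ref{odd} cannot be dropped. Let $\alpha=\sqrt2$, $U(\vartheta)=2\cos\vartheta+2\sin2\vartheta$, and
\[
\dot x_1=\omega^{4/5}\alpha U'(\alpha\omega t),\qquad\dot x_2=\omega^{4/5}x_1\cos\omega t,\qquad\dot x_3=\omega^{4/5}x_1^2x_2\cos\omega t .
\]
Put $\zeta=\omega^{-1/5}$, and let $W$ be the zero-mean primitive of $U(\alpha\tau)\cos\tau$. Then $x_1=c_1+\zeta U(\alpha\tau)$ and $x_2=c_2+\zeta c_1\sin\tau+\zeta^2W$, with constants $c_1,c_2$ that stay bounded as $\omega\to\infty$. In the expansion of $x_1^2x_2\cos\tau$, only the term $\zeta^4U^2W\cos\tau$ has nonzero mean. That mean is
\[
\zeta^4\Big(\frac{2\alpha}{\alpha^2-1}-\frac{2\alpha}{4\alpha^2-1}\Big).
\]
So the limit system is $\dot z=(0,0,12\sqrt2/7)$, and it comes from brackets of length five.

\section{Conclusion}

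For smooth fields and bounded measurable periodic inputs with zero mean, the correspondence between averaging and Lie bracket approximation holds at every order, at algebraic and at almost all frequencies. The weight of the first nonzero averaging term decides whether the trajectories converge. For two inputs, the irrationality exponent determines the admissible amplitudes, apart from the case of equality in Theorem~\ref{two}, which we have not settled.

For irrational ratios we make no claim about averaging terms of weight $\sigma^*+q$ or more. The proof of Theorem~\ref{main} gives no explicit constants, because it rests on the subspace theorem. The exact arithmetic condition for three or more inputs remains open.

\appendix

\section{Proof of Theorem~\ref{main}}\label{appA}

\textbf{Part (i).} Apply Proposition~\ref{key} to the weights in increasing order. Its hypothesis is empty at $\sigma=q$. Let $\sigma^*$ be the first weight with $L_\sigma\ne0$, or $\infty$ if there is none. The hypothesis holds whenever $\sigma-q<\sigma^*$. So \eqref{E} holds for all $\sigma<\sigma^*+q$ and all $\gamma>0$.

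To identify $L_\sigma$ we use a weighted form of Dynkin's classical formula. Let $\mathsf D$ be the derivation that multiplies terms of weight $\sigma$ by $\sigma$, and put $Y=S^{-1}\mathsf DS$. From $\partial_\tau S=Sf$ we get $\partial_\tau Y=[Y,f]+\mathsf Df$ and $Y(s,s)=0$. Iterated integration gives
\[
Y_\sigma=\sum_{q_w=\sigma}q_{i_1}I_w\,[b]_w .
\]
Both $\Omega_\sigma-S_\sigma$ and $Y_\sigma/\sigma-S_\sigma$ are linear combinations of products of at least two components of $S$, of total weight $\sigma$. Each factor has weight at most $\sigma-q<\sigma^*$. By \eqref{E}, these products are $O(T^{\gamma\sigma})$ on intervals of length $T\ge1$. Dividing by $T$ proves (i). It also shows that $L_\sigma$ is a real linear combination of the $[b]_w$, and hence a vector field.

\textbf{Part (ii).} Apply Proposition~\ref{traj} with $\rho=1$, $\theta=1+q$ and $\gamma$ small.

\textbf{Part (iii).} Apply Proposition~\ref{traj} with $\rho=\sigma^*$, $\theta=\sigma^*+q$ and $\gamma$ small. In the time $t'=\omega^{1-\sigma^*}t$, the field of the $z$ equation is $\omega^{\sigma^*-1}F$. It tends to $L_{\sigma^*}$ in $C^1$ on compact sets, which proves the stated limit.

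If $L_{\sigma^*}(x_0)\ne0$, that limit differs from $x_0$ for small $t'>0$, although $t'\omega^{\sigma^*-1}\to0$. A uniform limit of solutions would be continuous at $t=0$ with value $x_0$, a contradiction. \qed

\section{Proof of Theorem~\ref{two}}\label{appB}

\textbf{Part (a).} The argument is a noncommutative analogue of the Denjoy--Koksma inequality. If $\mu<\infty$, choose $\beta$ with $1-1/(\mu-1)<\beta<\min(1,q_1+q_2)$. If $\mu=\infty$, take $\beta=1$. In both cases $\gamma:=\beta/(q_1+q_2)$ lies in $(0,1)$, and for positive integers $j,T$,
\begin{equation}\label{dio}
\operatorname{dist}(j\alpha,\Z)\le1/T\quad\Longrightarrow\quad j\ge cT^{1-\beta}.
\end{equation}
Let $\sigma\le1$, and assume \eqref{E} with this $\gamma$ and $L_{\sigma'}=0$ at all smaller weights. We prove \eqref{E} at $\sigma$.

\emph{Dependence on the phase.} Let $S^\vartheta$ be the series with $u_2(k_2\tau+\vartheta)$ in place of $u_2(k_2\tau)$. A time shift by $h_0=2\pi/k_1$ changes $\vartheta$ by $2\pi\alpha$. By density and continuity, the bounds at smaller weights hold uniformly in $\vartheta$. For smooth $u_2$, variation of constants and integration by parts give
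\begin{align*}
k_2\,\partial_\vartheta S^\vartheta(s,\tau)={}&u_2(k_2\tau+\vartheta)\,S^\vartheta(s,\tau)\,b_2-u_2(k_2s+\vartheta)\,b_2\,S^\vartheta(s,\tau)\\
&-\int_s^\tau u_1(k_1\xi)\,u_2(k_2\xi+\vartheta)\,S^\vartheta(s,\xi)\,[b_1,b_2]\,S^\vartheta(\xi,\tau)\,d\xi .
\end{align*}
After integration in $\vartheta$, this identity extends to bounded measurable $u_2$ by mollification. On intervals of length $O(T)$, $T\ge1$, its part of weight $\sigma$ is $O(T^{1-\beta+\gamma\sigma})$.

Fix an integer $T\ge1$, put $g(\vartheta,j)=S_\sigma^\vartheta(0,jh_0)$, and write $\approx$ for equality up to $O(T^{\gamma\sigma})$. For integers $0\le j,j'\le T$, the preceding bound and \eqref{chen} give
\begin{align}
g(\vartheta,j)&\approx g(\vartheta',j)\quad\text{if }\vartheta-\vartheta'=O(T^{\beta-1})\text{ modulo }2\pi,\label{g1}\\
g(\vartheta,j+j')&\approx g(\vartheta,j)+g(\vartheta+2\pi j\alpha,j').\label{g2}
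\end{align}

\emph{Return times.} Dirichlet's theorem gives coprime integers $a,j_0$ with $1\le j_0\le T$ and $|j_0\alpha-a|\le1/T$. By \eqref{dio}, $1/j_0=O(T^{\beta-1})$. Put $T_1=j_0\lfloor T/j_0\rfloor\ge T/2$. Then $\operatorname{dist}(T_1\alpha,\Z)\le1/j_0$. For $0\le j<j_0$, use \eqref{g2} in both orders and then \eqref{g1}:
\[
g(\vartheta+2\pi j\alpha,T_1)-g(\vartheta,T_1)\approx g(\vartheta+2\pi T_1\alpha,j)-g(\vartheta,j)\approx0 .
\]
The points $j\alpha$ with $0\le j<j_0$ are $(2/j_0)$-dense modulo one. By \eqref{g1}, the oscillation of $g(\cdot,T_1)$ is therefore $O(T^{\gamma\sigma})$. Now \eqref{g2} gives
\[
\operatorname{osc}g(\cdot,T)\le CT^{\gamma\sigma}+\operatorname{osc}g(\cdot,T-T_1).
\]
Since $T-T_1\le T/2$, iteration yields $\operatorname{osc}g(\cdot,T)\le CT^{\gamma\sigma}$.

By \eqref{chen}, moving the endpoints of an interval of length $h$ by $O(h_0)$ changes $S_\sigma$ by $O((1+h)^{\gamma\sigma})$. So Lemma~\ref{hyers} applies and gives \eqref{E} at $\sigma$.

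The computation in Appendix~\ref{appA} identifies $L_\sigma$ with \eqref{L}, because $\gamma\sigma<1$. Let $\rho$ be the first weight below $1$ with $L_\rho\ne0$, or $\rho=1$ if there is none. Choose $\theta\in(\rho,\rho+q]$ so that $\gamma\theta<1$ and no weight lies in $(\rho,\theta)$. Proposition~\ref{traj} then gives both conclusions, as in Appendix~\ref{appA}.

\textbf{Part (b).} Choose $0<a<\mu-1$ with $p_1+p_2-1>(2l+1)/a$. There are infinitely many pairs of positive integers $(n_j,n_j')$ such that $\lambda_j=k_1n_j-k_2n_j'$ satisfies $0<|\lambda_j|\le n_j^{-a}$. Choose them increasing so fast that $n_{j+1}\ge n_j^a$ and $|k_1n_i-k_2n_j'|\ge1$ for $i\ne j$. With $c_j=2^{-j}n_j^{-l}$, put
\[
u_1(\vartheta)=\sum_jc_j\cos n_j\vartheta,\qquad u_2(\vartheta)=\sum_jc_j\sin n_j'\vartheta .
\]
These inputs are $C^l$ and satisfy A2. All brackets of length at least three vanish, and $\log S$ is a Lie series \cite{Chen}. By Weyl's theorem, $I_w(s,s+T)=o(T)$ for $|w|\le2$. So all the limits \eqref{L} vanish.

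On the other hand, $x_2(1)=\omega^{p_1+p_2-2}I_{(1,2)}(0,\omega)$, and termwise integration gives
\[
I_{(1,2)}(0,\omega)=\sum_i\frac{c_i^2}{2k_1n_i}\,\frac{\sin\lambda_i\omega}{\lambda_i}+O(1).
\]
Take $\omega=n_j^a$. The term $i=j$ is at least $c\,4^{-j}\omega^{1-(2l+1)/a}$. The later terms total $O(1)$, since $n_i\ge\omega$ for $i>j$. The earlier terms are bounded by a number fixed before $n_j$ is chosen. Because $p_1+p_2-1-(2l+1)/a>0$, we can choose each $n_j$ so large that $x_2(1)\ge j$ at $\omega=n_j^a$. \qed

\begin{thebibliography}{99}

\bibitem{KJ} J. Kurzweil and J. Jarn\'ik, ``Iterated Lie brackets in limit processes in ordinary differential equations,'' \emph{Results Math.}, vol.~14, 1988.

\bibitem{SL} H. J. Sussmann and W. Liu, ``Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories,'' in \emph{Proc. 30th IEEE Conf. Decision and Control}, 1991.

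\bibitem{Liu} W. Liu, ``Averaging theorems for highly oscillatory differential equations and iterated Lie brackets,'' \emph{SIAM J. Control Optim.}, vol.~35, 1997.

\bibitem{Durr} H.-B. D\"urr, M. S. Stankovi\'c, C. Ebenbauer, and K. H. Johansson, ``Lie bracket approximation of extremum seeking systems,'' \emph{Automatica}, vol.~49, 2013.

\bibitem{Labar} C. Labar, E. Garone, M. Kinnaert, and C. Ebenbauer, ``Newton-based extremum seeking: A second-order Lie bracket approximation approach,'' \emph{Automatica}, vol.~105, 2019.

\bibitem{PE} S. Pokhrel and S. A. Eisa, ``Higher-order Lie bracket approximation and averaging of control-affine systems with application to extremum seeking,'' \emph{Automatica}, vol.~188, 112950, 2026. arXiv:2310.07092.

\bibitem{GE1} V. Grushkovskaya and S. A. Eisa, ``Extremum seeking with exponential convergence via high-order Lie bracket approximations,'' arXiv:2605.23029, 2026.

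\bibitem{GE2} V. Grushkovskaya and S. A. Eisa, ``Combining exponential and polynomial convergence rates for accelerated extremum seeking: A high-order Lie bracket approach,'' arXiv:2610.27239, 2026.

\bibitem{AES} H. Abdelfattah, S. A. Eisa, and P. Stechlinski, ``Nonsmooth higher-order averaging theory with application to extremum seeking optimization and control,'' arXiv:2606.00969, 2026.

\bibitem{SS} A. Scheinker and D. Scheinker, ``Bounded extremum seeking with discontinuous dithers,'' \emph{Automatica}, vol.~69, 2016.

\bibitem{Perko} L. M. Perko, ``Higher order averaging and related methods for perturbed periodic and quasi-periodic systems,'' \emph{SIAM J. Appl. Math.}, vol.~17, 1969.

\bibitem{CMS} P. Chartier, A. Murua, and J. M. Sanz-Serna, ``Higher-order averaging, formal series and numerical integration II: The quasi-periodic case,'' \emph{Found. Comput. Math.}, vol.~12, 2012.

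\bibitem{XLJ} J. Xing, Y. Li, and S. Ji, ``Averaging method for quasi-periodic response solutions,'' arXiv:2503.02540, 2025.

\bibitem{LM} C. K. Lauand and S. Meyn, ``Markovian foundations for quasi-stochastic approximation with applications to extremum seeking control,'' arXiv:2207.06371, 2022.

\bibitem{Chen} K.-T. Chen, ``Integration of paths, geometric invariants and a generalized Baker--Hausdorff formula,'' \emph{Ann. of Math.}, vol.~65, 1957.

\bibitem{Schmidt} W. M. Schmidt, \emph{Diophantine Approximation}, Lecture Notes in Math. 785. Springer, 1980.

\bibitem{BS} E. Breuillard and N. de Saxc\'e, ``A subspace theorem for manifolds,'' \emph{J. Eur. Math. Soc.}, vol.~26, pp.~4273--4313, 2024. Theorem numbers refer to arXiv:2101.04055.

\bibitem{Cassels} J. W. S. Cassels, \emph{An Introduction to the Geometry of Numbers}. Springer, 1959.

\bibitem{Rassias} T. M. Rassias, ``On the stability of the linear mapping in Banach spaces,'' \emph{Proc. Amer. Math. Soc.}, vol.~72, 1978.

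\bibitem{Davie} A. M. Davie, ``Differential equations driven by rough paths: An approach via discrete approximation,'' \emph{Appl. Math. Res. Express}, 2008.

\bibitem{MA} L. Moreau and D. Aeyels, ``Practical stability and stabilization,'' \emph{IEEE Trans. Automat. Control}, vol.~45, 2000.

\end{thebibliography}
\end{document}
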